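# A short convergence proof for distributed classification and estimation in sensor networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the input driven consensus algorithm of Fagnani, Fosson and Ravazzi, by which a network of sensors estimates a common parameter while each sensor decides whether it is faulty. We give a short, elementary proof of their convergence theorem. The estimates converge for every vector of measurements. A comparison between two runs of the algorithm then shows that the limit almost never lies on a decision threshold, so the classification stops changing. The argument needs neither symmetry nor positive eigenvalues of the consensus matrix, and it allows any vanishing, non-summable step sizes. In particular, it confirms the conjecture of those authors that their eigenvalue assumption is unnecessary. We also derive their concentration theorem for large networks from a single inequality, which gives an explicit rate.

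**Key words.** Classification, consensus, Gaussian mixtures, monotone systems, sensor networks.

## 1. Introduction

In a sensor network without a fusion center, each device has to learn from its own measurement and from the messages of its neighbors. Two tasks often arise together. One is *distributed estimation*, in which the nodes agree on the value of a quantity that all of them have measured. The other is *classification*, in which each node finds out whether its own measurement can be trusted. The tasks are coupled, because a good estimate discounts unreliable nodes, and a node judges its reliability against the estimate.

Chiuso, Fagnani, Schenato and Zampieri [1] studied this problem when faults produce an offset; see also [2]. Fagnani, Fosson and Ravazzi [3, 4] considered faults that increase the variance of the noise. They proposed the Input Driven Consensus Algorithm (IA), which alternates an averaging step with a threshold decision at each node. Their main theorem [4, Theorem 4.1] states that IA almost surely converges to a local maximum of the likelihood. Zhou et al. [5] analyzed a related scheme in which defective sensors observe pure noise.

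The obstacle to convergence is that a node whose estimate stays close to its threshold might change its decision forever. The proof in [4], which is the only one we know, treats IA as a switching system. It bounds the distance from consensus by a multiple of the step size and divides a neighborhood of the consensus line into cells and boundary layers. It then excludes endless switching through a spectral expansion of the increments, and this is where positive eigenvalues of the consensus matrix are needed.

Our aim is to avoid this analysis altogether. When only one node is undecided, its decision acts as positive feedback, so the dynamics preserves order. Consider two runs that converge to the same threshold of that node and have made the same decisions until all the other nodes have settled. By monotonicity, they cannot differ in just one other measurement, since the runs would then stay a fixed distance apart. There are only countably many finite histories of decisions, so Fubini's theorem shows that convergence to a threshold has probability zero.

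Several ingredients are borrowed. The reduction to the ratio of two network averages, and the recursion (A.2) for that ratio, come from [4] and are reproved below. Showing that a set is null because it meets ordered lines in countable sets is an idea from Hirsch's theory of monotone systems [6, 7]. IA is not globally monotone, and our contribution is to make that idea apply by fixing a finite history and varying a measurement. Avoidance of repelling points is also studied in stochastic approximation [8, 9, 10], where it relies on fresh noise at each step. IA has no such noise, and none of those results is used here.

Section 2 fixes the notation, and Section 3 recalls the model and the likelihood. Section 4 describes IA and states the results: Theorem 4.1 on convergence and Theorem 4.2 on large networks. Section 5 contains some final comments. Appendix A proves Theorem 4.1, and Appendix B, which is not needed for that proof, treats large networks.

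## 2. Notation and preliminaries

The set of nodes is $\mathcal V$, with $N=|\mathcal V|$, and $\mathbb 1\in\mathbb R^{\mathcal V}$ is the all-ones vector. For $x\in\mathbb R^{\mathcal V}$ we write
$$\bar x=\frac1N\sum_i x_i,\qquad \Omega x=x-\bar x\,\mathbb 1 .$$
Inequalities between vectors are componentwise. The symbol $\|\cdot\|$ denotes the Euclidean norm and its operator norm, $\mathrm d_H$ is the Hamming distance, and $\mathbf 1_A$ is the indicator of $A$.

A matrix $P$ with nonnegative entries is *doubly stochastic* if all its rows and columns sum to one. In this case $\overline{Px}=\bar x$. Every symmetric stochastic matrix is doubly stochastic. The matrix is *primitive* if one of its powers has only positive entries. By the Perron–Frobenius theorem, a primitive doubly stochastic matrix satisfies $P^n\to N^{-1}\mathbb 1\mathbb 1^T$, that is,
$$\|\Omega P^n\|\to0\qquad\text{as } n\to\infty. \tag{2.1}$$

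## 3. The estimation and classification problem

### 3.1. The model

Node $i$ observes
$$y_i=\theta^\star+\omega_i^\star\eta_i ,$$
where $\theta^\star\in\mathbb R$ is unknown and $\eta_i$ is a standard Gaussian variable. The label $\omega_i^\star$ equals $\alpha$ with probability $p_\alpha=1-p$ and $\beta$ with probability $p_\beta=p\in(0,1)$. All these variables are independent. As in [4], we have $0<\alpha<\beta$, and the parameters are such that
$$\delta=\sqrt{\frac{2\ln\big(\frac{1-p}{p}\frac{\beta}{\alpha}\big)}{\alpha^{-2}-\beta^{-2}}}$$
is a positive number. The $y_i$ are thus i.i.d., and their density $f$ is a decreasing function of the distance from $\theta^\star$.

### 3.2. The likelihood and its local maxima

For $\theta\in\mathbb R$ and $\omega\in\{\alpha,\beta\}^{\mathcal V}$, the normalized log-likelihood is
$$L_N(\theta,\omega)=\frac1N\sum_i\left(\ln\frac{p_{\omega_i}}{\omega_i\sqrt{2\pi}}-\frac{(y_i-\theta)^2}{2\omega_i^2}\right).$$
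When one argument is held fixed, the maximum over the other is attained at
$$\widehat\theta(\omega)=\frac{\sum_i y_i\omega_i^{-2}}{\sum_i\omega_i^{-2}},\qquad
\widehat\omega(\theta)_i=\begin{cases}\alpha&\text{if }|y_i-\theta|<\delta,\\ \beta&\text{otherwise.}\end{cases}$$
We call $y_i-\delta$ and $y_i+\delta$ the *thresholds* of node $i$. The function $\theta\mapsto\widehat\omega(\theta)_i$ is locally constant away from these two points.

Let $\mathcal S_N$ be the set of local maxima of $\theta\mapsto L_N(\theta,\widehat\omega(\theta))$. This function is the maximum of finitely many concave parabolas, so it has a global maximizer $\widehat\theta^{ML}$. We put $\widehat\omega^{ML}=\widehat\omega(\widehat\theta^{ML})$. If $\xi\in\mathcal S_N$, the parabola $L_N(\cdot,\widehat\omega(\xi))$ touches the function from below at $\xi$, so it also has a local maximum there. Hence
$$\xi=\widehat\theta(\widehat\omega(\xi)). \tag{3.1}$$
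In particular, $\mathcal S_N$ is finite. Conversely, a solution of (3.1) that is not a threshold belongs to $\mathcal S_N$, because the function and the parabola coincide near it.

## 4. The input driven consensus algorithm

### 4.1. The iteration

The algorithm is specified by a stochastic matrix $P$, whose nonzero off-diagonal entries correspond to communication links, and by step sizes $\gamma^{(t)}\in(0,1]$. (The standing convention in [4, Appendix A] is $\gamma^{(t)}\in(0,1)$.) It starts from $\mu^{(0)}=\nu^{(0)}=0$ and $\widehat\omega^{(0)}=\alpha\mathbb 1$. With the abbreviation $w_i^{(t)}=(\widehat\omega_i^{(t)})^{-2}$, node $i$ performs the following steps.

1. *Averaging:*
$$\begin{aligned}
\mu_i^{(t+1)}&=(1-\gamma^{(t)})(P\mu^{(t)})_i+\gamma^{(t)}y_iw_i^{(t)},\\
\nu_i^{(t+1)}&=(1-\gamma^{(t)})(P\nu^{(t)})_i+\gamma^{(t)}w_i^{(t)},\\
\widehat\theta_i^{(t+1)}&=\mu_i^{(t+1)}/\nu_i^{(t+1)}.
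\end{aligned}\tag{4.1}$$

2. *Classification:* $\widehat\omega_i^{(t+1)}=\alpha$ if $|y_i-\widehat\theta_i^{(t+1)}|<\delta$, and $\widehat\omega_i^{(t+1)}=\beta$ otherwise.

Note that $\nu_i^{(t)}>0$ for all $t\ge1$.

### 4.2. Convergence

**Theorem 4.1.** *Assume that*

*(a) $\gamma^{(t)}\to0$ and $\sum_t\gamma^{(t)}=\infty$;*

*(b) $P$ is doubly stochastic and primitive.*

*Then, almost surely, there exist $\widehat\omega^{IA}\in\{\alpha,\beta\}^{\mathcal V}$ and $\widehat\theta^{IA}\in\mathbb R$ such that*

1. *$\widehat\omega^{(t)}=\widehat\omega^{IA}$ for all large $t$, and $\widehat\theta_i^{(t)}\to\widehat\theta^{IA}$ for every $i\in\mathcal V$;*
2. *$\widehat\theta^{IA}=\widehat\theta(\widehat\omega^{IA})$ and $\widehat\omega^{IA}=\widehat\omega(\widehat\theta^{IA})$.*

The proof is in Appendix A. We compare the statement with the original one.

- Theorem 4.1 of [4] has the same conclusion. Its hypotheses are that $\gamma^{(t)}\to0$, $\gamma^{(t)}\ge1/t$ and $\gamma^{(t)}/\gamma^{(t+1)}\to1$, and that $P$ is stochastic, symmetric and primitive with positive eigenvalues. These imply (a) and (b).
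- On the basis of simulations on a ring, the eigenvalue assumption was conjectured to be unnecessary in [4, Section 5]. Theorem 4.1 proves this.
- The proof shows that $\widehat\theta^{IA}$ is almost surely not a threshold. Therefore $\widehat\theta^{IA}\in\mathcal S_N$ almost surely.
- Both theorems are almost sure statements. The proof in [4] places the exceptional measurements in a finite union of hyperplanes. Ours shows only that they form a Lebesgue null set, but it gives convergence of the estimates $\widehat\theta_i^{(t)}$ for every $y$.
- Under the hypotheses of [4], the rate $O(\gamma^{(t)})$ noted there follows in a few lines (Remark A.4).

### 4.3. Large networks

Now let $y_1,\dots,y_N$ be the first $N$ terms of an infinite i.i.d. sequence. Denote by $F$ their distribution function and by $F_N$ their empirical distribution function, and put
$$D_N=\sup_s|F_N(s)-F(s)|,\qquad \kappa=\beta^2/\alpha^2-1 .$$
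The next result is a quantitative form of [4, Theorem 4.2].

**Theorem 4.2.** *For every $N$,*
$$\max_{\xi\in\mathcal S_N}|\xi-\theta^\star|\le|\bar y-\theta^\star|+4\kappa\delta D_N. \tag{4.2}$$
*Consequently, the left-hand side tends to zero almost surely, and*
$$\mathbb E\max_{\xi\in\mathcal S_N}|\xi-\theta^\star|^2\le\frac1N\Big(\sqrt{(1-p)\alpha^2+p\beta^2}+4\kappa\delta\Big)^2 .$$

**Corollary 4.3.** *Suppose that (a) and (b) hold for each $N$. As $N\to\infty$, both $\widehat\theta^{IA}$ and $\widehat\theta^{ML}$ tend to $\theta^\star$ almost surely and in mean square. Moreover, both $N^{-1}\mathbb E\,\mathrm d_H(\widehat\omega^{IA},\omega^\star)$ and $N^{-1}\mathbb E\,\mathrm d_H(\widehat\omega^{ML},\omega^\star)$ tend to*
$$q=(1-p)\,\mathbb P(|\eta_1|\ge\delta/\alpha)+p\,\mathbb P(|\eta_1|<\delta/\beta).$$

This recovers [4, Corollary 4.3 and Proposition 4.4].

## 5. Concluding remarks

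The convergence of IA rests on two facts. The network follows a scalar recursion that cannot oscillate, and the decision of a single undecided node reinforces itself. Neither fact depends on how fast consensus is reached, which is why the spectral and regularity assumptions can be dropped.

For the same reason, the proof of Theorem 4.1 covers time-varying networks. One may replace $P$ by any deterministic sequence of doubly stochastic matrices $P^{(t)}$ such that
$$\sup_t\|\Omega P^{(t+n-1)}\cdots P^{(t)}\|\to0\qquad\text{as } n\to\infty .$$
The only change is that these products take the place of $P^n$ in Lemma A.1.

## Appendix A. Proof of Theorem 4.1

We assume (a) and (b) and proceed in three steps.

1. For every $y$, the estimates converge to a common limit.
2. For almost every $y$, this limit is not a threshold.
3. The labels therefore become constant, which identifies the limit.

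### A.1. Convergence of the estimates

Both $\mu^{(t)}$ and $\nu^{(t)}$ solve a recursion of the form
$$x^{(t+1)}=(1-\gamma^{(t)})Px^{(t)}+\gamma^{(t)}u^{(t)},\qquad x^{(0)}=0, \tag{A.1}$$
with a bounded input $u^{(t)}$. We need the following standard facts about such recursions.

**Lemma A.1.** *The sequence $x^{(t)}$ is bounded, and $\Omega x^{(t)}\to0$. If $\bar u^{(t)}\ge\ell$ for all large $t$, then $\liminf\bar x^{(t)}\ge\ell$. If $u^{(t)}=u$ for all large $t$, then $x^{(t)}\to\bar u\,\mathbb 1$.*

*Proof.* Each entry of $x^{(t+1)}$ is a convex combination of entries of $x^{(t)}$ and $u^{(t)}$, so $K=\sup_t\|x^{(t)}\|$ is finite. Since $\gamma^{(t)}\to0$, we have $x^{(t+1)}-Px^{(t)}\to0$. Hence $x^{(t+n)}-P^nx^{(t)}\to0$ for each fixed $n$, and so
$$\limsup_t\|\Omega x^{(t)}\|\le K\|\Omega P^n\| .$$
Letting $n\to\infty$ and using (2.1) gives $\Omega x^{(t)}\to0$.

If $\bar u^{(t)}\ge\ell$ for $t\ge t_0$, averaging (A.1) over the nodes gives
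$$\bar x^{(t)}-\ell\ge(\bar x^{(t_0)}-\ell)\prod_{s=t_0}^{t-1}(1-\gamma^{(s)}).$$
The product tends to zero because $\sum_s\gamma^{(s)}=\infty$. The last assertion follows by applying this to $x^{(t)}$ and to $-x^{(t)}$. ∎

**Lemma A.2.** *For every $y\in\mathbb R^{\mathcal V}$, the estimates $\widehat\theta_i^{(t)}$ converge to a common limit $\theta^\infty(y)$.*

*Proof.* Put $m^{(t)}=\bar\mu^{(t)}/\bar\nu^{(t)}$ for $t\ge1$. Lemma A.1 gives $\liminf\bar\nu^{(t)}\ge\beta^{-2}$. By the same lemma, $m^{(t)}$ is then bounded and $\widehat\theta_i^{(t)}-m^{(t)}\to0$ for every $i$. Averaging (4.1) over the nodes yields
$$m^{(t+1)}-m^{(t)}=\gamma^{(t)}\,\frac{\bar w^{(t)}}{\bar\nu^{(t+1)}}\,\Big(\widehat\theta(\widehat\omega^{(t)})-m^{(t)}\Big). \tag{A.2}$$
In particular, the increments of $m^{(t)}$ tend to zero.

Suppose that $m^{(t)}$ does not converge. Choose $c$ strictly between its lower and upper limits, avoiding the finitely many thresholds and the finitely many values $\widehat\theta(\omega)$. Then $m^{(t)}$ crosses $c$ infinitely often in each direction.

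Along the crossing times, $m^{(t)}\to c$, and hence $\widehat\theta_i^{(t)}\to c$ for every $i$. Since $c$ is not a threshold, $\widehat\omega^{(t)}=\widehat\omega(c)$ at all late crossing times. By (A.2), the increment at every late crossing has the sign of the nonzero number $\widehat\theta(\widehat\omega(c))-c$. So all late crossings have the same direction, which is a contradiction. ∎

### A.2. The limit avoids the thresholds

**Lemma A.3.** *The set of $y\in\mathbb R^{\mathcal V}$ for which $\theta^\infty(y)$ is a threshold has Lebesgue measure zero.*

*Proof.* If $N=1$, then $\theta^\infty(y)=y_1$, which is not a threshold. So let $N\ge2$.

Two nodes $i\ne k$ share a threshold only if $y_i-y_k\in\{0,\pm2\delta\}$, and this happens on a null set. It therefore suffices to fix a node $k$ and a sign $\sigma\in\{-1,1\}$, and to show that
$$B=\{y:\ \theta^\infty(y)=y_k+\sigma\delta,\ \text{ and this is not a threshold of any node } i\ne k\}$$
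is null. The set $B$ is Borel, because $\theta^\infty$ is a pointwise limit of Borel functions. Fix a node $j\ne k$ and a line on which only $y_j$ varies. The number $c=y_k+\sigma\delta$ is constant on this line. By Fubini's theorem, it is enough to prove that the line contains at most countably many points of $B$.

For each such point $y$, choose $T\ge1$ so that, for all $t\ge T$,
$$\widehat\omega_i^{(t)}=\widehat\omega_i^{(T)}\quad(i\ne k),\qquad |\widehat\theta_k^{(t)}-c|<\delta .$$
Call the finite sequence $(\widehat\omega^{(0)},\dots,\widehat\omega^{(T)})$ the *record* of $y$. There are countably many possible records, so it suffices to show that no two of these points have the same record.

The vector $z^{(t)}=\mu^{(t)}-c\,\nu^{(t)}$ solves (A.1) with input $u_i^{(t)}=(y_i-c)w_i^{(t)}$. Since $z_i^{(t)}=\nu_i^{(t)}(\widehat\theta_i^{(t)}-c)$, we have $z^{(t)}\to0$. Moreover, for $t\ge T$ the sign of $z_k^{(t)}$ determines the label of node $k$. Explicitly, $u_k^{(t)}=h(z_k^{(t)})$, where
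$$h(s)=\begin{cases}-\delta/\alpha^2,&s<0,\\-\delta/\beta^2,&s\ge0\end{cases}\quad\text{if }\sigma=1,
\qquad
h(s)=\begin{cases}\delta/\beta^2,&s\le0,\\ \delta/\alpha^2,&s>0\end{cases}\quad\text{if }\sigma=-1 .$$
In both cases $h$ is nondecreasing, because $\alpha<\beta$.

Suppose now that two points $y$ and $\tilde y$ of $B$ on the line have the same record, with $d=\tilde y_j-y_j>0$. We mark the quantities of the second run by a tilde. All labels agree in the two runs, except possibly that of node $k$ at times $t>T$. Therefore
$$\tilde u_i^{(t)}-u_i^{(t)}=\begin{cases}d\,w_j^{(t)}&\text{if } i=j,\\ h(\tilde z_k^{(t)})-h(z_k^{(t)})&\text{if } i=k\text{ and }t>T,\\ 0&\text{otherwise.}\end{cases}\tag{A.3}$$
Thus $\tilde z^{(t)}\ge z^{(t)}$ implies $\tilde u^{(t)}\ge u^{(t)}$. The coefficients in (A.1) are nonnegative, so these two inequalities imply $\tilde z^{(t+1)}\ge z^{(t+1)}$. Both runs start from zero, and by induction both inequalities hold for all $t$.

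By (A.3), the average of $\tilde u^{(t)}-u^{(t)}$ is then always at least $d/(N\beta^2)$. Lemma A.1, applied to $\tilde z^{(t)}-z^{(t)}$, gives
$$\liminf_{t\to\infty}\ \frac1N\sum_i\big(\tilde z_i^{(t)}-z_i^{(t)}\big)\ge\frac{d}{N\beta^2}>0 .$$
This is impossible, since $z^{(t)}$ and $\tilde z^{(t)}$ both tend to zero. ∎

### A.3. End of the proof

Put $\widehat\theta^{IA}=\theta^\infty(y)$ and $\widehat\omega^{IA}=\widehat\omega(\widehat\theta^{IA})$. The random vector $y$ has a density, so by Lemma A.3 the limit $\widehat\theta^{IA}$ is almost surely not a threshold. In that case Lemma A.2 gives $\widehat\omega^{(t)}=\widehat\omega^{IA}$ for all large $t$. The inputs in (4.1) are then eventually constant, and Lemma A.1 yields
$$\widehat\theta^{IA}=\lim_{t\to\infty}\frac{\mu_i^{(t)}}{\nu_i^{(t)}}=\frac{\sum_jy_j(\widehat\omega_j^{IA})^{-2}}{\sum_j(\widehat\omega_j^{IA})^{-2}}=\widehat\theta(\widehat\omega^{IA}).$$
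This proves Theorem 4.1. ∎

**Remark A.4 (speed of convergence).** Assume in addition, as in [4], that $P$ is symmetric, that $\gamma^{(t)}\ge1/t$ for large $t$, and that $\gamma^{(t)}/\gamma^{(t+1)}\to1$. Suppose that the input of (A.1) equals $u$ from some large time $t_0$ on. Then
$$|\bar x^{(t)}-\bar u|\le|\bar x^{(t_0)}-\bar u|\prod_{s=t_0}^{t-1}(1-1/s)=O(1/t)=O(\gamma^{(t)}).$$
Also $\lambda=\|\Omega P\|<1$, and $r^{(t)}=\|\Omega x^{(t)}\|/\gamma^{(t)}$ satisfies
$$r^{(t+1)}\le\frac{\gamma^{(t)}}{\gamma^{(t+1)}}\big(\lambda r^{(t)}+\|u\|\big)\qquad(t\ge t_0),$$
so $r^{(t)}$ is bounded. Applying both estimates to $\mu^{(t)}$ and $\nu^{(t)}$ gives $\widehat\theta_i^{(t)}-\widehat\theta^{IA}=O(\gamma^{(t)})$ almost surely.

## Appendix B. Proofs for large networks

### B.1. Proof of Theorem 4.2

We read (3.1) as the estimating equation of an M-estimator of location, in the sense of Huber [11]. Put
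$$g(r)=r\,\mathbf 1_{\{|r|<\delta\}},\qquad G_N(x)=\frac1N\sum_ig(y_i-x),\qquad G(x)=\mathbb E\,g(y_1-x).$$
Equation (3.1) says that $\sum_i(y_i-\xi)\,\widehat\omega(\xi)_i^{-2}=0$. After multiplication by $\beta^2/N$, it becomes
$$\xi=\bar y+\kappa G_N(\xi). \tag{B.1}$$

We make two observations. First,
$$G(x)=\int_0^\delta r\,\big(f(x+r)-f(x-r)\big)\,dr .$$
Since $f$ decreases with the distance from $\theta^\star$, this gives $(x-\theta^\star)G(x)\le0$. Second,
$$g(r)=\int_0^\delta\big(\mathbf 1_{\{s<r<\delta\}}-\mathbf 1_{\{-\delta<r<-s\}}\big)\,ds .$$
The empirical and true probabilities of any interval differ by at most $2D_N$, so $|G_N(x)-G(x)|\le4\delta D_N$ for all $x$.

For $\xi\in\mathcal S_N$, these observations and (B.1) give
$$|\xi-\theta^\star|\le|\xi-\theta^\star-\kappa G(\xi)|=\big|\bar y-\theta^\star+\kappa\big(G_N(\xi)-G(\xi)\big)\big|\le|\bar y-\theta^\star|+4\kappa\delta D_N ,$$
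which is (4.2).

The Dvoretzky–Kiefer–Wolfowitz inequality, with Massart's constant [12], states that $\mathbb P(D_N>s)\le2e^{-2Ns^2}$ for all $s>0$. By the Borel–Cantelli lemma, $D_N\to0$ almost surely, and by integration $\mathbb ED_N^2\le1/N$. Also $\bar y\to\theta^\star$ almost surely, and
$$\mathbb E(\bar y-\theta^\star)^2=\frac{(1-p)\alpha^2+p\beta^2}{N}.$$
The remaining assertions now follow from (4.2) and Minkowski's inequality. ∎

### B.2. Proof of Corollary 4.3

Let $\xi_N$ be either $\widehat\theta^{IA}$ or $\widehat\theta^{ML}$. Almost surely $\xi_N\in\mathcal S_N$, so Theorem 4.2 gives the first assertion.

In both cases the vector of estimated labels is $\widehat\omega(\xi_N)$. If $|\xi_N-\theta^\star|\le\varepsilon$, then $\widehat\omega(\xi_N)_i$ can differ from $\widehat\omega(\theta^\star)_i$ only when $\big||y_i-\theta^\star|-\delta\big|\le\varepsilon$. Therefore
$$\frac1N\mathbb E\,\mathrm d_H\big(\widehat\omega(\xi_N),\widehat\omega(\theta^\star)\big)\le\mathbb P(|\xi_N-\theta^\star|>\varepsilon)+\mathbb P\big(\big||y_1-\theta^\star|-\delta\big|\le\varepsilon\big).$$
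Letting first $N\to\infty$ and then $\varepsilon\to0$ shows that the left-hand side tends to zero. Finally, $\mathbb P(\widehat\omega(\theta^\star)_i\ne\omega_i^\star)=q$ for every $i$, and the triangle inequality for $\mathrm d_H$ completes the proof. ∎
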